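# Adaptive Control Barrier Functions for Drifting Parameters: Order-Optimal Average Conservativeness Without Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how conservative a sampled-data adaptive control-barrier-function (CBF) constraint must be when the unknown parameters drift and no excitation is assumed. The dynamics are linear in $p$ parameters that have a known range and a known rate bound $\rho$. The state is measured exactly, and the estimator is updated with period $h$. We show that set-membership estimation gives a constraint that is always valid, and whose normalized conservativeness has long-run average $O(p\sqrt{\ln 2p}\,\rho h)$ along every trajectory. If the rate bound is instead an integrable function of time, then the total normalized conservativeness is finite. For sufficiently slow drift, we construct a system on which every valid sampled-data constraint has average conservativeness at least of order $p\sqrt{\ln 2p}\,\rho h$. Thus, the upper bound is sharp up to an absolute constant. We also give a closed-form recursive estimator that achieves it up to a factor depending logarithmically on the ratio of the parameter range to $\rho h$.

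## I. Introduction

Many control systems must keep their state in a prescribed set while performing a task. Control barrier functions (CBFs) convert this requirement into an affine constraint on the input, which is used to modify a desired control as little as possible [2], [3]. If the model is uncertain, then the constraint has to be tightened. A fixed worst-case tightening [4] preserves safety, but its cost in performance is permanent.

Adaptive CBFs reduce the tightening by using data (e.g., [5]–[9]). Gutierrez and Hoagg [1] combine a sampled-data least-squares estimate with a computable bound on its error. They study *conservativeness*, the gap between the implemented constraint and the ideal constraint that uses the true parameter. In their approach, this gap vanishes if the parameter is constant and the regressor is persistently exciting. Neither condition is easy to ensure. Friction and loading change over time, and excitation depends on a trajectory that the CBF constraint itself alters. If both conditions fail, then uncertainty accumulates in directions that are not being measured, and the regressor can later turn toward those directions.

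Earlier work addresses parts of this problem. Without excitation, the usual analysis of gradient and least-squares estimators bounds the mean *square* prediction error by a multiple of the drift rate $\rho$ (e.g., [10], [11]). This gives a mean error of order $\sqrt\rho$. Yu, Gupta, and Wierman [12] use convex body chasing [13] to select data-consistent models whose total movement is linear in the total drift. However, that selection does not supply an error bound before the input is applied, which is what a safety constraint requires. Set-membership and interval estimators do supply such bounds under drift [14]–[16], but guarantees on their size typically rely on excitation or observability. Cumulative guarantees without excitation are available for constant parameters (e.g., [17], [18]). We know of no earlier excitation-free bound on certified uncertainty that is linear in the drift rate.

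This article makes three contributions. Let $D$ be the diameter of the parameter set, and let $\nu$ be the normalized uncertainty in the unknown term of the dynamics, which bounds the conservativeness.

First, Theorem 1 shows that a set-membership estimator satisfies
$$\int_0^{t}\nu\le 300\,h\,p\sqrt{\ln 2p}\,\Big(D+\int_0^{t}\rho\Big)$$
at every sample time $t$, for every input and every admissible drift. The resulting bound on the long-run average depends on neither the regressor nor $D$.

Second, for constant $\rho$ with $0<\rho h<D$, Theorem 2 gives a closed-form recursion with two $p\times p$ matrices. It satisfies the same type of bound with $1+\ln(D/\rho h)$ in place of $\ln 2p$. Theorem 3 uses either estimator to obtain a safe control.

Third, Theorem 4 shows that if $D\ge 2^{6+\sqrt p}\rho h$, then no sampled-data method improves the worst-case order $p\sqrt{\ln 2p}\,\rho h$. In particular, the factor $\sqrt{\ln 2p}$ is necessary.

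The set-membership recursion is classical [14], [15], and the control law is that of [1]. The main new tool is a Lyapunov-like function of the uncertainty set. It draws on the log-determinant argument for least squares [19] and on the use of volumes at many scales in contextual search [20]. As in [1], the state is measured exactly, the input matrix is known, and the input is unconstrained. Safety holds at every time, whereas the conservativeness bounds are integral bounds. The constants are not optimized.

## II. Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The closed unit ball of $\mathbb R^p$ is $\mathcal B$, sums of sets are Minkowski sums, and $\preceq$ is the semidefinite order. Lie derivatives are written $L_f\psi\triangleq\psi' f$. We repeatedly use the identity
$$\ln\det(Y+zz^{\rm T})-\ln\det Y=\ln(1+z^{\rm T}Y^{-1}z),\qquad Y\succ0 .$$

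## III. Problem Formulation

Consider
$$\dot x(t)=f(x(t))+\phi(x(t))\theta_*(t)+g(x(t))u(t),\tag{1}$$
where $x(t)\in\mathbb R^{n_x}$, $u(t)\in\mathbb R^{n_u}$, the functions $f,g,\phi$ are known and locally Lipschitz, and $\theta_*(t)\in\mathbb R^p$ is unknown.

**Assumption 1.** The function $\theta_*$ is locally absolutely continuous and takes values in a known compact convex set $\Theta$ of diameter $D$. Moreover, $\|\dot\theta_*(t)\|\le\rho(t)$ almost everywhere, where $\rho$ is known and locally integrable.

A function with these properties is called *admissible*. The constant-parameter setting of [1] corresponds to $\rho=0$.

The state constraint is $\psi_0(x)\ge0$. Let $d\ge1$, and let $\alpha_0,\dots,\alpha_{d-1}$ be locally Lipschitz extended class-$\mathcal K$ functions. For $1\le i\le d-1$, define $\psi_i\triangleq L_f\psi_{i-1}+\alpha_{i-1}(\psi_{i-1})$, and let $\bar C\triangleq\{x:\psi_0(x)\ge0,\dots,\psi_{d-1}(x)\ge0\}$.

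**Assumption 2.** Each $\psi_i$ has a locally Lipschitz derivative. For $i\le d-2$, $L_g\psi_i=0$ and $L_\phi\psi_i=0$. If $\psi_{d-1}(x)=0$, then $L_g\psi_{d-1}(x)\ne0$.

The CBF constraint on the input $\hat u$ and a slack variable $\hat\delta$ is
$$\psi(x,b,\hat u,\hat\delta)\triangleq L_f\psi_{d-1}(x)+L_g\psi_{d-1}(x)\hat u+b+\alpha_{d-1}(\psi_{d-1}(x))+\hat\delta\psi_{d-1}(x)\ge0.\tag{2}$$
The ideal constraint uses $b=L_\phi\psi_{d-1}(x)\theta_*(t)$. An implementable constraint uses a lower bound on this quantity. Let $h>0$, and for $k\in\{0,1,2,\dots\}$, define
$$t_k\triangleq kh,\qquad \mathcal T_k\triangleq[t_k,t_{k+1}),\qquad \rho_k\triangleq\int_{\mathcal T_k}\rho(t)\,{\rm d}t .$$

**Definition 1.** A *sampled-data certificate* maps the record of $(x,u)$ up to time $t_k$ to a continuous function $b_k:\mathcal T_k\times\mathbb R^{n_x}\to\mathbb R$ such that
$$b_k(t,\hat x)\le L_\phi\psi_{d-1}(\hat x)\vartheta(t)$$
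for all $(t,\hat x)$ and every admissible $\vartheta$ that is consistent with (1) and the record. Its *conservativeness* at $t\in\mathcal T_k$ is
$$c(t)\triangleq L_\phi\psi_{d-1}(x(t))\theta_*(t)-b_k(t,x(t))\ge0 .$$

Definition 1 does not restrict memory or computation. For $\rho=0$, it includes the constraint of [1].

Our certificates have the form
$$b_k(t,\hat x)=\min_{\theta\in\hat\Theta_k}L_\phi\psi_{d-1}(\hat x)\theta,\tag{3}$$
where $\hat\Theta_k$ is a compact set guaranteed to contain $\theta_*(t)$ on $\mathcal T_k$. Define $\mu(x)\triangleq\max\{1,\|\phi(x)\|\}$, $\bar\phi(t)\triangleq\phi(x(t))/\mu(x(t))$, and
$$\nu(t)\triangleq\max_{\theta\in\hat\Theta_k}\|\bar\phi(t)[\theta-\theta_*(t)]\|,\qquad t\in\mathcal T_k .$$
Then,
$$c(t)\le\|\psi_{d-1}'(x(t))\|\,\mu(x(t))\,\nu(t).\tag{4}$$
The objective is to make $\nu$ small on average, with no assumption on $\bar\phi$.

## IV. Parameter Estimation

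Define
$$\Omega_k\triangleq\frac1h\int_{\mathcal T_k}\bar\phi^{\rm T}\bar\phi\,{\rm d}t,\qquad y_k\triangleq\frac1h\int_{\mathcal T_k}\frac{\bar\phi^{\rm T}}{\mu(x)}\Big({\rm d}x-[f(x)+g(x)u]\,{\rm d}t\Big).$$
Both are integrals along the measured trajectory, and $0\preceq\Omega_k\preceq I$. They form a linear regression whose error is bounded by the drift during one sample.

**Proposition 1.** For all $k$, $y_k=\Omega_k\theta_*(t_k)+\Omega_k^{1/2}v_k$ for some $v_k\in\rho_k\mathcal B$.

*Proof.* For all $a\in\mathbb R^p$, (1) and the Cauchy–Schwarz inequality give
$$a^{\rm T}[y_k-\Omega_k\theta_*(t_k)]=\frac1h\int_{\mathcal T_k}(\bar\phi a)^{\rm T}\bar\phi\,[\theta_*(t)-\theta_*(t_k)]\,{\rm d}t\le\rho_k\|\Omega_k^{1/2}a\| .$$
The right side is the support function of the compact convex set $\rho_k\Omega_k^{1/2}\mathcal B$. ∎

Let $\Theta_0\triangleq\Theta$, and consider the estimator
$$\begin{aligned}\Theta_k^+&\triangleq\{\theta\in\Theta_k:\ y_k-\Omega_k\theta\in\rho_k\Omega_k^{1/2}\mathcal B\},\\ \Theta_{k+1}&\triangleq(\Theta_k^++\rho_k\mathcal B)\cap\Theta,\\ \hat\Theta_k&\triangleq(\Theta_k+\rho_k\mathcal B)\cap\Theta.\end{aligned}\tag{5}$$

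Each step cuts the set and then enlarges it. To analyze (5), we need a measure of size with two properties. An enlargement by $r\mathcal B$ must increase it by $O(r)$. A cut that flattens the set in some direction must decrease it in proportion to the width removed, even if the set is much longer in other directions.

A *frame* is a pair $(Z,\ell)$ consisting of points $Z=[z_1\ \cdots\ z_n]\in\mathbb R^{p\times n}$ and labels $\ell\in[0,\infty)^n$. Define
$$\Sigma(s)\triangleq\sum_{i:\,\ell_i>s}z_iz_i^{\rm T},\qquad F(Z,\ell)\triangleq\int_0^\infty\ln\det\big(I+s^{-2}\Sigma(s)\big)\,{\rm d}s-\ln2\sum_{i=1}^n\ell_i .$$
Thus, $z_i$ contributes volume, at a fixed price, at every scale $s$ below its label. For a nonempty compact $K\subset\mathbb R^p$, consider the Lyapunov-like function
$$V(K)\triangleq\sup\{F(Z,\ell):\ n\ge1,\ z_1,\dots,z_n\in K,\ \ell\in[0,\infty)^n\}.$$
Note that $V\ge0$, $V(\{0\})=0$, and $V$ is monotone under inclusion.

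The integrand in $F$ is at most $p\ln(1+\|Z\|^2/s^2)$, which is integrable. Hence, for fixed $n$, $F$ is continuous, and it tends to $-\infty$ as $\|\ell\|\to\infty$, uniformly for bounded $Z$. As a function of the single label $\ell_i$, $F$ equals a constant plus
$$\int_0^{\ell_i}\ln\frac{1+\gamma_i(s)}{2}\,{\rm d}s,\qquad \gamma_i(s)\triangleq z_i^{\rm T}\Big(s^2I+\sum_{j\ne i:\,\ell_j>s}z_jz_j^{\rm T}\Big)^{-1}z_i.\tag{6}$$

Define $N\triangleq100\,p\ln2p$. The first lemma shows that $N$ points suffice for all scales at once.

**Lemma 1.** If $\ell$ maximizes $F(Z,\cdot)$, then fewer than $N$ labels are positive.

*Proof.* Discard the points with zero label, and assume that $n\ge1$ points remain, with $\ell_1\ge\dots\ge\ell_n>0$. Define $S_j\triangleq\sum_{i\le j}z_iz_i^{\rm T}$ and $Y_j\triangleq\ell_j^2I+S_{j-1}$.

For $s<\ell_j$, we have $\gamma_j(s)\le z_j^{\rm T}(s^2I+S_{j-1})^{-1}z_j$. Since slightly lowering $\ell_j$ cannot increase (6),
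$$z_j^{\rm T}Y_j^{-1}z_j\ge1.\tag{7}$$

Next, let $i\ge j$. For $s\in(\ell_j,2\ell_j)$, we have $\gamma_i(s)\ge\frac14z_i^{\rm T}Y_j^{-1}z_i$. Raising $\ell_i$ to $2\ell_j$ therefore changes $F$ by at least
$$\ell_j\ln\big(1+\tfrac14z_i^{\rm T}Y_j^{-1}z_i\big)-2\ell_j\ln2 .$$
This cannot be positive, so $z_i^{\rm T}Y_j^{-1}z_i\le12$, that is, $z_iz_i^{\rm T}\preceq12Y_j$. For $i<j$, we have $z_iz_i^{\rm T}\preceq Y_j$. Hence,
$$S_n/n\preceq12Y_j.\tag{8}$$

Define
$$\Lambda_j(s)\triangleq\ln\frac{\det(s^2I+S_n/n+S_j)}{\det(s^2I+S_n/n)}=\ln\det\Big(I+S_j^{1/2}(s^2I+S_n/n)^{-1}S_j^{1/2}\Big).$$
Each $\Lambda_j$ is nonincreasing, $\Lambda_0=0$, and $\Lambda_n\le p\ln(1+n)$. By (7) and (8),
$$\Lambda_j(\ell_j)-\Lambda_{j-1}(\ell_j)=\ln\big(1+z_j^{\rm T}(Y_j+S_n/n)^{-1}z_j\big)\ge\ln\tfrac{14}{13}\ge\tfrac1{14}.$$
Since $\Lambda_{j-1}(\ell_j)\ge\Lambda_{j-1}(\ell_{j-1})$ for $j\ge2$, summing yields $n\le14p\ln(1+n)$.

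Finally, $1+N\le101p^2\le(2p)^7$, so $14p\ln(1+N)<N$. Since $n/\ln(1+n)$ is increasing, $n<N$. ∎

By Lemma 1 and compactness, the supremum $V(K)$ is attained by a frame with at most $N$ points. The second lemma shows that the sensitivity of $F$ does not depend on the range of scales.

**Lemma 2.** For all $Z$, $E$, and $\ell$, $\ |F(Z+E,\ell)-F(Z,\ell)|\le4\sqrt p\,\|E\|_{\rm F}$.

*Proof.* Define $G(s)\triangleq\Sigma(s)^{1/2}(s^2I+\Sigma(s))^{-1}$. We first show that every frame satisfies
$$\int_0^\infty G(s)\,{\rm d}s\preceq2I.\tag{9}$$
Since $\Sigma$ is nonincreasing, $A(s)\triangleq(I+s^{-2}\Sigma(s))^{-1}$ is nondecreasing, and $0\preceq A\preceq I$. The matrix square root preserves the semidefinite order. Thus, $Y\triangleq A^{1/2}-(I-A)^{1/2}$ is nondecreasing, and $-I\preceq Y\preceq I$.

Away from the finitely many labels, $\Sigma$ is locally constant. On an eigenvector of $\Sigma$ with eigenvalue $\sigma^2$, where $\sigma\ge0$, the derivative $Y'(s)$ acts as
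$$\frac{\rm d}{{\rm d}s}\frac{s-\sigma}{\sqrt{s^2+\sigma^2}}=\frac{\sigma(s+\sigma)}{(s^2+\sigma^2)^{3/2}}\ge\frac{\sigma}{s^2+\sigma^2}.$$
Hence, $G\preceq Y'$. The jumps of $Y$ are positive semidefinite, so integration gives (9).

Next, let $Z_s$ be $Z$ with the columns satisfying $\ell_i\le s$ set to zero. Let $Z_s=\sum_a\sigma_a\mathbf u_a\mathbf v_a^{\rm T}$ be a singular value decomposition. The derivative of the integrand of $F$ in the direction $E$ is
$$2\operatorname{tr}\big[E^{\rm T}(s^2I+\Sigma(s))^{-1}Z_s\big]=2\sum_a\frac{\sigma_a}{s^2+\sigma_a^2}\mathbf v_a^{\rm T}E^{\rm T}\mathbf u_a .$$
By Cauchy–Schwarz, its magnitude is at most $2[\operatorname{tr}G(s)]^{1/2}[\operatorname{tr}E^{\rm T}G(s)E]^{1/2}$. By Cauchy–Schwarz in $s$ and (9), the integral of this bound is at most $4\sqrt p\|E\|_{\rm F}$. The same estimate holds at every point of the segment from $Z$ to $Z+E$. Integrating along the segment and using Tonelli's theorem completes the proof. ∎

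We can now establish the two required properties of $V$.

**Proposition 2.** Let $K,K'\subset\mathbb R^p$ be nonempty and compact.

(a) If $K\subseteq K'+r\mathcal B$, then $V(K)\le V(K')+4\sqrt{pN}\,r$.

(b) If $K'\subseteq K$, then there is a matrix $Z$ with at most $N$ columns, each in $K'$, such that for all $z\in K$ and all matrices $W$ with $\|W\|\le1$,
$$\|Wz\|\le3[V(K)-V(K')]+2\|WZ\|_{\rm F}.$$

*Proof.* To prove (a), take an optimal frame for $K$ with at most $N$ points. Move each point by at most $r$ into $K'$, and apply Lemma 2.

To prove (b), let $(Z,\ell)$ be an optimal frame for $K'$ with at most $N$ points. Define $a\triangleq\|Wz\|$ and $\sigma\triangleq\|WZ\|_{\rm F}$. If $a\le2\sigma$, then (b) follows from monotonicity of $V$. Otherwise, $w\triangleq W^{\rm T}Wz/a$ satisfies $\|w\|\le1$, $w^{\rm T}z=a$, and $w^{\rm T}\Sigma(s)w\le\sigma^2$. Thus, for $0<s<a/2-\sigma$,
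$$z^{\rm T}(s^2I+\Sigma(s))^{-1}z\ge\frac{(w^{\rm T}z)^2}{w^{\rm T}(s^2I+\Sigma(s))w}\ge\frac{a^2}{s^2+\sigma^2}\ge4 .$$
Append $z$ to the frame with label $a/2-\sigma$. Then, (6) gives
$$V(K)-V(K')\ge(a/2-\sigma)\ln\tfrac52\ge(a-2\sigma)/3 .\qquad∎$$

The following theorem is the main upper bound.

**Theorem 1.** Consider (1) and (5), where Assumption 1 is satisfied. Let $M\ge1$, and let $u$ be any input for which the solution exists on $[0,t_M]$. Then:

(a) For all $k<M$ and $t\in\mathcal T_k$, $\theta_*(t)\in\hat\Theta_k$.

(b) $\displaystyle\int_0^{t_M}\nu(t)\,{\rm d}t\le300\,h\,p\sqrt{\ln2p}\,\Big(D+\int_0^{t_M}\rho(t)\,{\rm d}t\Big).$

*Proof.* If $\theta_*(t_k)\in\Theta_k$, then Proposition 1 gives $\theta_*(t_k)\in\Theta_k^+$. Assumption 1 then gives $\theta_*(t_{k+1})\in\Theta_{k+1}$ and $\theta_*(t)\in\hat\Theta_k$ on $\mathcal T_k$. Induction proves (a).

To prove (b), define
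$$K_k\triangleq\Theta_k-\theta_*(t_k),\qquad K_k^+\triangleq\Theta_k^+-\theta_*(t_k),\qquad \Delta_k\triangleq V(K_k)-V(K_k^+).$$
Since $K_0\subseteq D\mathcal B$, $K_{k+1}\subseteq K_k^++2\rho_k\mathcal B$, and $V(K_M)\ge0$, Proposition 2(a) yields
$$\sum_{k<M}\Delta_k\le V(K_0)+\sum_{k<M}[V(K_{k+1})-V(K_k^+)]\le4\sqrt{pN}\Big(D+2\sum_{k<M}\rho_k\Big).\tag{10}$$

If $z\in K_k^+$, then $\Omega_kz\in2\rho_k\Omega_k^{1/2}\mathcal B$. Multiplying by $z^{\rm T}$ shows that $\|\Omega_k^{1/2}z\|\le2\rho_k$. Let $Z$ be given by Proposition 2(b) for $K_k^+\subseteq K_k$. Then,
$$\frac1h\int_{\mathcal T_k}\|\bar\phi Z\|_{\rm F}\,{\rm d}t\le\|\Omega_k^{1/2}Z\|_{\rm F}\le2\sqrt N\rho_k .$$
Moreover, $\nu(t)\le\max_{z\in K_k}\|\bar\phi(t)z\|+2\rho_k$ on $\mathcal T_k$. Proposition 2(b) with $W=\bar\phi(t)$ therefore gives
$$\frac1h\int_{\mathcal T_k}\nu\,{\rm d}t\le3\Delta_k+(4\sqrt N+2)\rho_k.\tag{11}$$
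By (10), the sum of the right sides over $k<M$ is at most $30\sqrt{pN}(D+\sum_{k<M}\rho_k)$. Since $\sqrt{pN}=10p\sqrt{\ln2p}$, this proves (b). ∎

Thus, $\nu$ is integrable if $\rho$ is integrable, and the time average of $\nu$ vanishes if that of $\rho$ does.

**Remark 1.** Suppose that $\rho>0$ is constant and $D>0$, and reset $\Theta_k$ to $\Theta$ every $M=\lceil D/\rho h\rceil$ samples. By Theorem 1, the average of $\nu$ over each block is at most $600p\sqrt{\ln2p}\,\rho h$. Evaluating (3) is then a convex program with $O(Mp)$ variables.

**Remark 2.** Suppose that $\theta_*$ in (1) and in the definition of $\nu$ is replaced by $\theta_*+e$, where $e$ is a measurable disturbance with $\|e(t)\|\le\epsilon$. Use $\rho_k+\epsilon$ in the definition of $\Theta_k^+$, and let $\hat\Theta_k=\Theta_k+(\rho_k+\epsilon)\mathcal B$. Then, Proposition 1 and (11) hold with $\rho_k+\epsilon$, while (10) is unchanged. Hence, the bound in (b) increases by $(4\sqrt N+2)\epsilon t_M$.

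## V. Recursive Parameter Estimation

This section replaces (5) by a recursion of fixed size. Let $\rho$ be constant with $0<\rho h<D$, and define
$$\lambda\triangleq1-\frac{\rho h}{D},\qquad\kappa\triangleq\sqrt{6+5\ln\frac{D}{\rho h}} .$$
Let $\theta_0\in\Theta$, $P_0\triangleq(1-\lambda^2)^{-1}I$, and $R_0\triangleq(1-\lambda)^{-2}I$. Define $Q_k\triangleq(P_k^{-1}+\Omega_k)^{-1}$, $A_k\triangleq Q_kP_k^{-1}$, and
$$\begin{aligned}\theta_{k+1}&\triangleq\lambda[\theta_k+Q_k(y_k-\Omega_k\theta_k)]+(1-\lambda)\theta_0,\\ P_{k+1}&\triangleq\lambda^2Q_k+I,\\ R_{k+1}&\triangleq\lambda A_kR_kA_k^{\rm T}+P_{k+1},\\ \hat\Theta_k&\triangleq\theta_k+\rho h\,(\kappa R_k^{1/2}\mathcal B+\mathcal B).\end{aligned}\tag{12}$$
The first two lines are a Kalman-filter parameter tracker [21] with leakage. The additional matrix $R_k$ weights past perturbations according to their age, and it provides the worst-case error bound. With $w^{\rm T}=L_\phi\psi_{d-1}(\hat x)$, (3) becomes
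$$b_k(t,\hat x)=w^{\rm T}\theta_k-\rho h\big(\kappa\sqrt{w^{\rm T}R_kw}+\|w\|\big).$$

**Theorem 2.** Consider (1) and (12), where Assumption 1 is satisfied with constant $\rho$ and $0<\rho h<D$. Let $u$ be any input for which the solution exists on $[0,t_M]$. Then:

(a) For all $k<M$ and $t\in\mathcal T_k$, $\theta_*(t)\in\hat\Theta_k$.

(b) $\displaystyle\int_0^{t_M}\nu(t)\,{\rm d}t\le6\,h\,p\,\kappa\,(D+\rho t_M).$

*Proof.* To prove (a), define $\tilde\theta_k\triangleq\theta_k-\theta_*(t_k)$,
$$B_k\triangleq\begin{bmatrix}\lambda Q_k\Omega_k^{1/2}&I\end{bmatrix},\qquad \eta_k\triangleq\begin{bmatrix}v_k\\(1-\lambda)[\theta_0-\theta_*(t_k)]+\theta_*(t_k)-\theta_*(t_{k+1})\end{bmatrix}.$$
Then, $\|\eta_k\|^2\le5\rho^2h^2$. Proposition 1 and the identities $A_k=I-Q_k\Omega_k$ and $Q_k=A_kP_kA_k^{\rm T}+Q_k\Omega_kQ_k$ give
$$\tilde\theta_{k+1}=\lambda A_k\tilde\theta_k+B_k\eta_k,\qquad P_{k+1}=\lambda^2A_kP_kA_k^{\rm T}+B_kB_k^{\rm T}.$$
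Define $\Gamma_k\triangleq A_{k-1}\cdots A_0$ and $E_{k,i}\triangleq A_{k-1}\cdots A_{k-i}B_{k-i-1}$, where empty products equal $I$. Define also $\omega_i\triangleq1+\lambda+\dots+\lambda^i$. Induction on $k$ yields
$$\tilde\theta_k=\lambda^k\Gamma_k\tilde\theta_0+\sum_{i=0}^{k-1}\lambda^iE_{k,i}\eta_{k-i-1},\qquad P_k\succeq\sum_{i=0}^{k-1}\lambda^{2i}E_{k,i}E_{k,i}^{\rm T},$$
$$R_k\succeq\lambda^k\Gamma_kR_0\Gamma_k^{\rm T}+\sum_{i=0}^{k-1}\lambda^i\omega_iE_{k,i}E_{k,i}^{\rm T}.$$
Hence, for all $a\in\mathbb R^p$, Cauchy–Schwarz gives
$$(a^{\rm T}\tilde\theta_k)^2\le a^{\rm T}R_ka\,\Big[(1-\lambda)^2D^2+5\rho^2h^2\sum_{i\ge0}\frac{\lambda^i}{\omega_i}\Big].$$
For $i\ge1$, $\lambda^i/\omega_i\le\ln(\omega_i/\omega_{i-1})$. Thus, the series is at most $1+\ln(D/\rho h)$, and the bracket is at most $(\kappa\rho h)^2$. It follows that $\tilde\theta_k\in\kappa\rho hR_k^{1/2}\mathcal B$. Since $\|\theta_*(t)-\theta_*(t_k)\|\le\rho h$ on $\mathcal T_k$, this proves (a).

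To prove (b), note that $Q_k\preceq P_k\preceq P_0$ by induction. Therefore, $P_{k+1}-Q_k=I-(1-\lambda^2)Q_k\succeq0$. Define $X_k\triangleq I+\Omega_k^{1/2}P_k\Omega_k^{1/2}$ and $\chi_k\triangleq\|X_k\|$. The matrix inversion lemma gives
$$Q_k=P_k-P_k\Omega_k^{1/2}X_k^{-1}\Omega_k^{1/2}P_k.\tag{13}$$
Since $P_k^2\succeq P_k\Omega_kP_k$,
$$\operatorname{tr}P_k+p-\operatorname{tr}P_{k+1}\ge\operatorname{tr}(P_k-Q_k)\ge\operatorname{tr}[X_k^{-1}(X_k-I)^2]\ge\chi_k-2.\tag{14}$$
In addition, $P_{k+1}\succeq Q_k$ and (13) imply that $A_k^{\rm T}P_{k+1}^{-1}A_k\preceq P_k^{-1}Q_kP_k^{-1}\preceq P_k^{-1}-\Omega_k/\chi_k$. Hence,
$$\operatorname{tr}(P_{k+1}^{-1}R_{k+1})\le\operatorname{tr}(P_k^{-1}R_k)+p-\operatorname{tr}(\Omega_kR_k)/\chi_k.\tag{15}$$

Let $\bar M\triangleq M+D/\rho h$. Since $\operatorname{tr}P_0\le pD/\rho h$ and $\operatorname{tr}(P_0^{-1}R_0)\le2pD/\rho h$, summing (14) and (15) gives
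$$\sum_{k<M}\chi_k\le3p\bar M,\qquad\sum_{k<M}\operatorname{tr}(\Omega_kR_k)/\chi_k\le2p\bar M .$$
By Cauchy–Schwarz, $\sum_{k<M}\sqrt{\operatorname{tr}(\Omega_kR_k)}\le\sqrt6\,p\bar M$.

Finally, (a) implies that $\nu(t)\le2\rho h(\kappa\|\bar\phi(t)R_k^{1/2}\|_{\rm F}+1)$ on $\mathcal T_k$. The average of $\|\bar\phi R_k^{1/2}\|_{\rm F}$ over $\mathcal T_k$ is at most $\sqrt{\operatorname{tr}(\Omega_kR_k)}$. Since $\kappa\ge\sqrt6$,
$$\int_0^{t_M}\nu\,{\rm d}t\le2\rho h^2(\sqrt6\,\kappa p\bar M+M)\le6\kappa p\rho h^2\bar M,$$
which proves (b). ∎

## VI. Safe and Optimal Control

Let the desired control be $u_{\rm d}(x,\phi(x)\hat\theta)$, where $u_{\rm d}$ is locally Lipschitz, and is globally Lipschitz in its second argument uniformly in $x$. Thus, the estimate $\hat\theta$ enters through the estimated term of the dynamics, as it does in both examples of [1].

Let $\beta>0$. As in [1], the minimizer of $\frac12\|\hat u-u_{\rm d}\|^2+\frac\beta2\hat\delta^2$ subject to (2) is
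$$u_*(x,\hat\theta,b)\triangleq u_{\rm d}+\lambda_*L_g\psi_{d-1}(x)^{\rm T},\qquad\delta_*(x,\hat\theta,b)\triangleq\lambda_*\psi_{d-1}(x)/\beta,$$
where
$$\lambda_*\triangleq\frac{\max\{0,-\psi(x,b,u_{\rm d},0)\}}{\|L_g\psi_{d-1}(x)\|^2+\psi_{d-1}(x)^2/\beta}.$$
The denominator is positive by Assumption 2. Choose $\theta_k\in\hat\Theta_k$, let $b_k$ be given by (3), and apply
$$u(t)=u_*\big(x(t),\theta_k,b_k(t,x(t))\big),\qquad t\in\mathcal T_k.\tag{16}$$
The ideal control at the same state is
$$u_{\rm id}(t)\triangleq u_*\big(x(t),\theta_*(t),L_\phi\psi_{d-1}(x(t))\theta_*(t)\big).$$

**Theorem 3.** Consider (1) and (16), where Assumptions 1 and 2 are satisfied and $x(0)\in\bar C$. Let $\hat\Theta_k$ be given by (5), or by (12) under the conditions of Theorem 2. Then:

(a) There is a unique maximal solution, and it remains in $\bar C$.

(b) If the solution remains in a compact set $\mathcal X$ (e.g., if $\bar C$ is compact), then it exists for all $t\ge0$, and
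$$c(t)+\|u(t)-u_{\rm id}(t)\|\le L\,\nu(t),$$
where $L$ depends only on $\mathcal X$, $g$, $\phi$, $\psi_{d-1}$, $u_{\rm d}$, and $\beta$.

*Proof.* On each $\mathcal T_k$, the closed-loop vector field is continuous in $t$ and locally Lipschitz in $x$, which gives a unique maximal solution. Since $\theta_*(t)\in\hat\Theta_k$, (2) and (3) imply that
$$\dot\psi_{d-1}\ge-\alpha_{d-1}(\psi_{d-1})-\delta_*\psi_{d-1}$$
along this solution. On each compact time interval, the right side is at least $-L_0|\psi_{d-1}|$ for some $L_0$. By Grönwall's inequality, $\psi_{d-1}$ cannot become negative. Since $\dot\psi_{i-1}=\psi_i-\alpha_{i-1}(\psi_{i-1})$, the same argument applies successively to $\psi_{d-2},\dots,\psi_0$. This proves (a).

To prove (b), note that a bounded solution cannot escape in finite time. For $x\in\mathcal X$, the denominator of $\lambda_*$ is bounded away from zero, so $u_*$ is uniformly Lipschitz in $(\phi(x)\hat\theta,b)$. Between $u$ and $u_{\rm id}$, these two arguments differ by at most $\mu(x)\nu$ and $c$, respectively. Then, (4) completes the proof. ∎

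Consequently, under (b), the bounds of Theorems 1 and 2 apply, up to the factor $L$, to both the conservativeness and the deviation from the ideal control.

## VII. Integrator with a Multiscale Regressor

This section shows that Theorem 1 is sharp. Consider
$$\dot x_1=1,\qquad\dot x_2=w(x_1)^{\rm T}\theta_*(t)+u,\qquad x_1(0)=0,\tag{17}$$
where $\|w\|\le1$, $\psi_0(x)=x_2$, $d=1$, $\Theta=\frac D2\mathcal B$, and $\rho>0$ is constant.

We first construct a sequence of measurements that a slowly moving parameter can evade. It uses $m$ time scales. An alternative parameter accumulates deviations at each scale, and a measurement weights these deviations by $1,\frac12,\dots,\frac1m$. The deviations add coherently in one chosen measurement and incoherently in all earlier ones.

Let $m\ge1$, and define $q\triangleq8m$, $T\triangleq4^{m+1}$, and $H\triangleq\sum_{i=1}^m1/i$. The *level* $j(s)$ of a positive integer $s$ is the largest $j$ such that $2^j$ divides $s$.

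**Lemma 3.** Let $p\ge24m^2$. There are $W_1,\dots,W_T\in\mathbb R^{q\times p}$, whose rows have norm at most one, with the following property. For each integer $\tau\in(T/2,T]$ with $j(\tau)<m$ and each $l\in\{1,\dots,q\}$, there are $\zeta(0)=0,\zeta(1),\dots,\zeta(\tau)\in\mathbb R^p$ such that:

(a) $W_s\zeta(s)=0$ for $1\le s<\tau$.

(b) Entry $l$ of $W_\tau\zeta(\tau)$ is $-2^{j(\tau)-1}\sqrt H$, and the other entries are zero.

(c) $\|\zeta(s)-\zeta(s-1)\|\le10$ for $1\le s\le\tau$.

*Proof.* Partition $\zeta$ into blocks $a_0,\dots,a_{m-1},r_1,\dots,r_{2m-1}\in\mathbb R^q$, and set any remaining coordinates to zero. Let $U_{s,i}\in\mathbb R^{q\times q}$ be random matrices whose entries are all independent and uniform on $\{\pm q^{-1/2}\}$. If $j(s)\ge m$, then let $W_s=0$. If $j=j(s)<m$, then define $W_s$ by
$$W_s\zeta\triangleq\frac12\Big[a_j-\frac1{\sqrt H}\sum_{i=1}^m\frac{2^{-i}}{i}U_{s,i}\,r_{j+i}\Big].$$
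The rows of $U_{s,i}$ are unit vectors, so the rows of $W_s$ have norm at most one.

Fix $(\tau,l)$. For $j(\tau)<n\le j(\tau)+m$, let $e_n^{\rm T}$ be row $l$ of $U_{\tau,n-j(\tau)}$. For all other $n$, let $e_n=0$. Define
$$\xi_n(s)\triangleq\min\big\{1,\max\{0,\,2-2^{-n}(\tau-s)\}\big\},\qquad r_n(s)\triangleq2^n\xi_n(s)e_n .$$
If $s\le\tau$ has level $j<m$, then $W_s\zeta(s)=\frac12[a_j(s)-\sigma(s)]$, where
$$\sigma(s)\triangleq\frac{2^j}{\sqrt H}\sum_{i=1}^m\frac{\xi_{j+i}(s)}{i}U_{s,i}\,e_{j+i}.$$
At each such $s$, set $a_j(s)=\sigma(s)$, except that entry $l$ is set to zero if $s=\tau$. Entry $l$ of $\sigma(\tau)$ equals $2^{j(\tau)}\sqrt H$, so (a) and (b) hold.

Consecutive times of level $j$ differ by $2^{j+1}$. Interpolate $a_j$ linearly between them, and hold $a_j$ constant after the last one in $[1,\tau]$. The first one is $2^j\le\tau-4^m$, where $\sigma$ vanishes, and we set $a_j=0$ before that time.

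Next, we choose the signs. For $s\le\tau$ of level $j<m$, define $v(s)\ge0$ by
$$v(s)^2\triangleq\frac{4^j}{H}\sum_{i=1}^m\frac{\xi_{j+i}(s)^2}{i^2}.$$
If $v(s)=0$, then $a_j(s)=0$. Otherwise, condition on the vectors $e_n$. The entries of $a_j(s)$ are then independent, and each is a weighted sum of independent signs with variance at most $v(s)^2/q$. This includes the case $s=\tau$, because entry $l$ was set to zero. The even moments of such a sum $X$ are at most those of a Gaussian with the same variance, so $\mathbb E\exp\big(qX^2/(4v(s)^2)\big)\le\sqrt2$. By Markov's inequality,
$$\mathbb P\big(\|a_j(s)\|>3v(s)\big)\le\big(\sqrt2\,e^{-9/4}\big)^q\le6^{-q}.$$
There are at most $qT^2\le q2^q$ triples $(\tau,l,s)$, and $q3^{-q}<1$. Hence, there is one choice of the matrices $U_{s,i}$ such that $\|a_j(s)\|\le3v(s)$ for all triples. Fix this choice.

To prove (c), consider the step from $s'-1$ to $s'$, and let $n\ge0$ satisfy $2^n\le\tau-s'+1<2^{n+1}$. The block $r_i$ moves only if $2^i\le\tau-s'<2^{i+1}$. Thus, at most one of these blocks moves, and it moves by at most one.

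The block $a_j$ moves only if $[s',\tau]$ contains a time of level $j$. Let $s$ be the first such time, so that $s\le s'-1+2^{j+1}$. Since every $\xi_i$ is nondecreasing, the squared increment of $a_j$ is at most
$$\Big(\frac{6v(s)}{2^{j+1}}\Big)^2=\frac9H\sum_{i=1}^m\frac{\xi_{j+i}(s)^2}{i^2}.\tag{18}$$
There are two cases.

- If $j\le n-2$, then $\tau-s\ge2^{n-1}$, so $\xi_{j+i}(s)=0$ for $i<n-j-1$. Since $\sum_{i\ge i_0}i^{-2}\le2/i_0$, (18) is at most $18/[H(n-j-1)]$. There are at most $m$ such $j$, so these blocks contribute at most $18$ in total.
- At most four blocks with $j\ge n-1$ move, because $[s',\tau]$ contains at most four integers that are multiples of $2^{n-1}$. Each of these blocks contributes at most $18$.

Therefore, $\|\zeta(s')-\zeta(s'-1)\|^2\le1+18+72<100$, which proves (c). ∎

The final result applies to every certificate. It also applies to sampled-data controllers that do not use a CBF.

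**Theorem 4.** Let $p\ge1$, $h>0$, $\rho>0$, and $D\ge2^{6+\sqrt p}\rho h$. There is a periodic Lipschitz function $w$ with $\|w\|\le1$ such that the following hold for (17) with $\theta_*\equiv0$:

(a) For every sampled-data certificate and every locally integrable input,
$$\liminf_{t\to\infty}\frac1t\int_0^tc\ \ge\ 10^{-4}\,p\sqrt{\ln2p}\,\rho h .$$

(b) Suppose that a deterministic controller selects $u$ on each $\mathcal T_k$ from the record up to $t_k$, and that it keeps $x_2\ge0$ for every admissible parameter. Then,
$$\liminf_{M\to\infty}\frac1M\sum_{k=1}^Mx_2(t_k)\ \ge\ 10^{-4}\,p\sqrt{\ln2p}\,\rho h^2 .$$

*Proof.* Call an admissible $\vartheta$ a *witness* for $k$ if $w(t)^{\rm T}\vartheta(t)=0$ on $[0,t_k]$, and call $G_k\triangleq-\int_{\mathcal T_k}w^{\rm T}\vartheta\,{\rm d}t$ its *gap*. A witness produces the same record up to $t_k$ as $\theta_*\equiv0$. Thus, Definition 1 gives $\int_{\mathcal T_k}c\ge G_k$. In (b), the two parameters also produce the same input on $\mathcal T_k$, so safety under $\vartheta$ requires $x_2(t_{k+1})\ge G_k$. The zero function is always a witness with gap zero. It therefore suffices to find witnesses whose long-run gap per unit time is at least $10^{-4}p\sqrt{\ln2p}\,\rho h$.

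If $p<24$, then let $w$ be a constant unit vector. The witness that moves along $-w$ at speed $\rho$ during $\mathcal T_k$, and rests otherwise, has gap $\rho h^2/2$. This suffices.

If $p\ge24$, then let $m\triangleq\lfloor\sqrt{p/24}\rfloor$, and extend the matrices $W_s$ of Lemma 3 with period $T$. Divide time into rounds of $2q$ sampling intervals. On the first $q$ intervals of round $s$, let $w=0$. On the $l$th of the remaining $q$ intervals, let $w(t)^{\rm T}$ be $\sin^2(\pi t/h)$ times row $l$ of $W_s$.

Given $(\tau,l)$ and $\zeta$ from Lemma 3, define $\vartheta$ as follows. During the first half of each round $s\le\tau$, it moves linearly from $\frac{\rho hq}{10}\zeta(s-1)$ to $\frac{\rho hq}{10}\zeta(s)$. At all other times, it is constant. By Lemma 3(c), $\|\dot\vartheta\|\le\rho$ and
$$\|\vartheta\|\le\rho hqT\le32\cdot8^m\rho h\le D/2 .$$
By Lemma 3(a) and (b), $\vartheta$ is a witness for the $l$th interval in the second half of round $\tau$. Its gap is $\rho h^2q\,2^{j(\tau)}\sqrt H/40$. Shifting these witnesses in time, and extending them backward by zero, gives the same gaps in every period.

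For each $j<m$, the interval $(T/2,T]$ contains $T/2^{j+2}$ rounds of level $j$, and each round has $q$ values of $l$. The total gap per period is therefore $mTq^2\sqrt H\rho h^2/160$. Dividing by the period $2qTh$ gives $m^2\sqrt H\rho h/40$.

Finally, $p<24(m+1)^2\le96m^2$ and $\ln2p\le\ln48+2\ln(m+1)\le6H$. Since $40\cdot96\sqrt6<10^4$, the result follows. ∎

Consider all systems with $\|\phi\|\le1$, $\|\psi_{d-1}'\|\le1$, constant $\rho>0$, and $D\ge2^{6+\sqrt p}\rho h$. By (4) and Theorems 1 and 4, the least worst-case long-run average conservativeness of a sampled-data certificate over this class lies between $10^{-4}p\sqrt{\ln2p}\,\rho h$ and $300\,p\sqrt{\ln2p}\,\rho h$.
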